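\documentclass[preprint,3p,times,sort&compress]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{mathrsfs}
\newcommand{\domD}{\mathscr{D}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}{Remark}[section]
\newproof{proof}{Proof}
\newproof{pfmain}{Proof of Theorem~\ref{thm:OS}}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Okayama--Setogawa error bound for the
double-exponential formula for the logarithm of a Hermitian positive
definite matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Okayama and Setogawa obtained an explicit bound, in exact arithmetic, for the
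error of a double-exponential (DE) formula for the logarithm of a Hermitian
positive definite matrix. Their proof imports two lower bounds for the
denominators of the integrand in a complex strip, and it distinguishes cases
according to the eigenvalue and the mesh size. We give a short proof of their
bound under the same assumptions and with a smaller constant. Up to the factor
$\log\lambda$, the integrand for an eigenvalue $\lambda$ is an average of
probability densities, and each density is controlled in the strip by one
application of the Cauchy--Schwarz inequality. The only result quoted in the
proof is the classical error bound for the trapezoidal rule.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the error of a quadrature method for the matrix logarithm.
If no eigenvalue of $A\in\mathbb{C}^{m\times m}$ lies in $(-\infty,0]$, the
equation $\exp(X)=A$ has exactly one solution with spectrum in
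$\{z\in\mathbb{C}:|\Im z|<\pi\}$. It is the principal logarithm
$\log(A)$~\cite{Higham}.

Besides inverse scaling and squaring~\cite{AlMohy}, a standard way to compute
$\log(A)$ is to discretize
\[
\log(A)=(A-I)\int_0^1[(1-v)I+vA]^{-1}\D v
\]
(see~\cite[Theorem~11.1]{Higham}). Aceto and Durastante~\cite{Aceto} estimated
the error of Gauss--Legendre quadrature for this integral. Tatsuoka
et al.~\cite{TatsuEn} used instead the double-exponential (DE) formula of
Takahasi and Mori~\cite{TakahasiMori}. With $v=1/(1+\E^{-\pi\sinh x})$, the
integral becomes
\begin{equation}
\log(A)=\int_{-\infty}^{\infty}F_{\mathrm{DE}}(x)\D x,\qquad
F_{\mathrm{DE}}(x)=(A-I)\left(A+\E^{-\pi\sinh x}I\right)^{-1}
\frac{\pi\cosh x}{1+\E^{\pi\sinh x}},
\label{eq:FDE}
\end{equation}
and the trapezoidal rule is applied in the variable $x$. For Hermitian positive
definite $A$, the rate of convergence on a fixed interval was studied
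in~\cite{Tatsu}.

Okayama and Setogawa~\cite{OS} let the interval grow as the mesh is refined.
Their approximation is
\begin{equation}
S_n=h\sum_{k=-N}^{N}F_{\mathrm{DE}}(kh),\qquad
h=\frac1n,\qquad N=\lceil n\arsinh(\pi n)\rceil,
\label{eq:Sn}
\end{equation}
where $n$ is a positive integer. Their main theorem~\cite[Theorem~3.4]{OS}
bounds $\|\log(A)-S_n\|_2$ for Hermitian positive definite $A$ in terms of $n$,
the extreme eigenvalues, and a free parameter $q\in(0,1)$. Much of the work
behind it lies outside that paper, in two inequalities of Okayama
et al.~\cite{OMS} and Okayama~\cite{Okayama}, one for each denominator of the
integrand.

We give a short proof of this theorem, for every $n$ and $q$, that uses neither
inequality. The main step is to write the scalar integrand as $\log\lambda$
times an average of probability densities. Each density has just one
denominator, and an elementary estimate for it is sufficient. The product of
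cosines in the constant of~\cite{OS} then comes from the identity
\begin{equation}
\int_0^1\frac{\D\xi}{\{(1-\xi)c_0+\xi c_1\}^2}=\frac{1}{c_0c_1}
\qquad(c_0,c_1>0),
\label{eq:Feynman}
\end{equation}
familiar as the Feynman parameter formula. The resulting constant is smaller
than the original one. As in~\cite{OS}, all statements refer to exact
arithmetic.

Section~\ref{sec:OS} states the theorem of Okayama and Setogawa and reviews its
proof. Section~\ref{sec:new} contains the new proof and carries the bound over
to diagonalizable matrices with positive real eigenvalues.
Section~\ref{sec:conclusion} concludes the paper.

\section{The error bound of Okayama and Setogawa}
\label{sec:OS}

\subsection{Statement of the bound}

Let $A$ be Hermitian positive definite with spectrum $\Lambda(A)$, and put
\[
L=\|\log(A)\|_2=\max_{\lambda\in\Lambda(A)}|\log\lambda|.
\]
For $\lambda>0$, define
\[
d_0(\lambda)=\arccos\sqrt{\frac{2}{1+\sqrt{1+(2\pi/\log\lambda)^2}}}
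\quad(\lambda\ne1),\qquad d_0(1)=\frac{\pi}{2},
\]
and let $d_*(A)=\min_{\lambda\in\Lambda(A)}d_0(\lambda)$. Solving a quadratic
equation for $\cos^2d$ shows that $d_0(\lambda)$ is the root in $(0,\pi/2]$ of
$\pi\cos^2d/\sin d=|\log\lambda|$. The left-hand side is strictly decreasing
in $d$, so
\begin{equation}
L=\frac{\pi\cos^2d}{\sin d}\qquad\text{for }d=d_*(A).
\label{eq:L-d}
\end{equation}
For $0<y<d_*(A)$, the constants of~\cite[Eqs.~(3.2)--(3.6)]{OS} are
\begin{gather*}
T_{L,y}=\frac{\pi\cos^2y-L\sin y}{2\sin y},\qquad
\tau_{L,y}=\frac{T_{L,y}}{1+\sqrt{T_{L,y}}},\qquad
a_{L,y}=\frac{\pi}{2}\sin y
\sqrt{1+\left(\frac{L+2\tau_{L,y}}{\pi\cos y}\right)^2},\\
\gamma_y=\cos\left(\frac{\pi}{2}\sin y\right)\cos(a_{L,y})\cos y.
\end{gather*}
Here we have eliminated their auxiliary quantity
$x_{L,y}=\arsinh(L/(\pi\cos y))$.

\begin{theorem}[Okayama and Setogawa~{\cite[Theorem~3.4]{OS}}]
\label{thm:OS}
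Let $A$ be Hermitian positive definite, let $q\in(0,1)$, and write $d=d_*(A)$.
For every positive integer $n$, the approximation~\eqref{eq:Sn} satisfies
\[
\|\log(A)-S_n\|_2\le
2\|\log(A)\|_2\left\{\frac{1}{\gamma_{qd}}+\E^{2q\cos d}\right\}
\frac{\E^{-2\pi qdn}}{1-\E^{-2\pi qdn}}.
\]
\end{theorem}

\subsection{Outline of the existing proof}
\label{sec:existing}

Diagonalizing $A$ by a unitary matrix gives
\begin{equation}
\|\log(A)-S_n\|_2=\max_{\lambda\in\Lambda(A)}
\left|\log\lambda-h\sum_{k=-N}^{N}f_{\mathrm{DE}}(kh,\lambda)\right|,
\qquad
f_{\mathrm{DE}}(x,\lambda)=
\frac{(\lambda-1)\pi\cosh x}{(\lambda+\E^{-\pi\sinh x})(1+\E^{\pi\sinh x})}.
\label{eq:scalar}
\end{equation}
The proof in~\cite{OS} takes the strip of analyticity of $f_{\mathrm{DE}}$
from~\cite{Tatsu}. It bounds the second denominator
by~\cite[Lemma~4.22]{OMS}, which contributes $\cos((\pi/2)\sin y)$. It bounds
the first by a lemma of Okayama, quoted in~\cite[Section~3.7]{OS}, which
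contributes $\cos a_{L,y}$. The resulting integral is evaluated separately for
$\lambda>1$ and $\lambda<1$, and $\gamma_y$ is shown to be monotone in $L$.
Finally, the truncation error is added, with different arguments for
$\pi^2n\ge L$ and $\pi^2n<L$.

The closest earlier estimate to ours is Okayama's~\cite[Lemma~4.10]{Okayama}.
It bounds the first denominator with a factor
$\cos\theta_{L,y}/\sqrt{1+\nu_{L,y}^2}$ in place of $\cos a_{L,y}$. Here
$\theta_{L,y}$ is the angle~\eqref{eq:theta} below, whose notation we adopt,
and $\nu_{L,y}$ is a root of an auxiliary quadratic equation. Substituting that
lemma into~\cite{OS} changes the constant but leaves the other steps in place.

\section{Proof of the error bound given in this study}
\label{sec:new}

\subsection{Idea of the proof}

Let $\sigma(u)=1/(1+\E^{-u})$. For $t\in\mathbb{R}$, define
\[
g_t(z)=\frac{\mathrm{d}}{\mathrm{d}z}\sigma(\pi\sinh z+t)
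=\frac{\pi\cosh z}{4\cosh^2((\pi\sinh z+t)/2)}.
\]
On the real axis, $g_t$ is positive and has integral $1$. With
$u=\pi\sinh x$ and $\ell=\log\lambda$, we have
\begin{equation}
f_{\mathrm{DE}}(x,\lambda)=\pi\cosh x\,\{\sigma(u+\ell)-\sigma(u)\}
=\ell\int_0^1g_{\xi\ell}(x)\D\xi.
\label{eq:mixture}
\end{equation}
We therefore estimate the quadrature error for a single density $g_t$ and then
average. The estimate involves the angle
\begin{equation}
\theta_{t,y}=\frac12\sqrt{\pi^2\sin^2y+t^2\tan^2y}
\qquad(t\in\mathbb{R},\ 0\le y<\pi/2).
\label{eq:theta}
\end{equation}
It is convex in $t$ and nondecreasing in both $|t|$ and $y$. Moreover,
\begin{equation}
\theta_{t,y}<\frac{\pi}{2}\quad\Longleftrightarrow\quad|t|\sin y<\pi\cos^2y,
\label{eq:admissible}
\end{equation}
and equality on one side corresponds to equality on the other.

\subsection{Evaluation of the truncation error}

As in~\cite[Lemma~3.1]{OS}, we compare the tail sum with an integral. The
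comparison below saves a factor of two, which is needed later.

\begin{lemma}
\label{lem:tail}
Let $t\in\mathbb{R}$, and let $n$, $h$ and $N$ be as in~\eqref{eq:Sn}. Then
\[
h\sum_{|k|>N}g_t(kh)\le\E^{|t|-\pi^2n}.
\]
\end{lemma}

\begin{proof}
Put $\varphi(x)=\pi\cosh x\,\E^{-\pi\sinh x}$. Since
$4\cosh^2(v/2)\ge\E^{|v|}$ for real $v$, we have
$g_t(x)\le\E^{|t|}\varphi(|x|)$. For $x\ge Nh$, we have $\sinh x\ge\pi n$ and
hence
\[
-\varphi'(x)/\varphi(x)=\pi\cosh x-\tanh x\ge\pi^2n-1\ge2n.
\]
Thus $\varphi(kh-v)\ge(1+2nv)\varphi(kh)$ for $k>N$ and $0\le v\le h$.
Integrating in $v$ and summing over $k$ gives
\[
2h\sum_{k>N}\varphi(kh)\le\int_{Nh}^{\infty}\varphi(x)\D x
=\E^{-\pi\sinh(Nh)}\le\E^{-\pi^2n}.\qquad\square
\]
\end{proof}

\subsection{Evaluation of the discretization error}

Write $\domD_y=\{z\in\mathbb{C}:|\Im z|<y\}$. The following standard bound is
the only result that we quote.

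\begin{theorem}[classical; see Trefethen and Weideman~{\cite[Theorem~5.1]{TW}}]
\label{thm:trap}
Let $y>0$. Suppose that $g$ is analytic in $\domD_y$, that $g(z)\to0$ uniformly
in $\domD_y$ as $|\Re z|\to\infty$, and that
$\int_{-\infty}^{\infty}|g(x+\I\eta)|\D x\le K$ whenever $|\eta|<y$. Then, for
every $h>0$,
\[
\left|\int_{-\infty}^{\infty}g(x)\D x-h\sum_{k=-\infty}^{\infty}g(kh)\right|
\le\frac{2K}{\E^{2\pi y/h}-1}.
\]
\end{theorem}

The next lemma verifies these hypotheses for $g_t$. It is proved in
Section~\ref{sec:proof-strip}.

\begin{lemma}
\label{lem:strip}
Let $t\in\mathbb{R}$ and $y\in(0,\pi/2)$ satisfy $\theta_{t,y}<\pi/2$. Then
$g_t$ satisfies the hypotheses of Theorem~\ref{thm:trap} with
\[
K=\frac{1}{\cos y\cos^2\theta_{t,y}}+\frac12.
\]
\end{lemma}

\subsection{Evaluation of the overall error}

The two lemmas give the following bound, from which Theorem~\ref{thm:OS} will
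be read off.

\begin{theorem}
\label{thm:new}
Let $A$ be Hermitian positive definite, let $L=\|\log(A)\|_2$, and let
$y\in(0,\pi/2)$ satisfy $L\sin y<\pi\cos^2y$. For every positive integer $n$,
the approximation~\eqref{eq:Sn} satisfies
\[
\|\log(A)-S_n\|_2\le
L\left\{\frac{2}{\cos y\cos\theta_{0,y}\cos\theta_{L,y}}
+1+\E^{2yL/\pi}\right\}\frac{1}{\E^{2\pi yn}-1}.
\]
\end{theorem}

\begin{proof}
Let $|t|\le L$, so that $\theta_{t,y}<\pi/2$ by~\eqref{eq:admissible}. Put
\[
Q_t=h\sum_{|k|\le N}g_t(kh),\qquad
R_t=h\sum_{|k|>N}g_t(kh),\qquad
E_t=|1-Q_t-R_t|.
\]
Since $Q_t$ and $R_t$ are nonnegative, $-E_t\le1-Q_t\le\min\{1,E_t+R_t\}$.
As $0<2y/\pi<1$, it follows that
\[
|1-Q_t|\le E_t+\min\{1,R_t\}\le E_t+R_t^{2y/\pi}.
\]
Lemma~\ref{lem:tail} gives $R_t^{2y/\pi}\le\E^{2yL/\pi}\E^{-2\pi yn}$, while
Theorem~\ref{thm:trap} and Lemma~\ref{lem:strip} bound $E_t$. Hence
\begin{equation}
|1-Q_t|\le
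\left\{\frac{2}{\cos y\cos^2\theta_{t,y}}+1+\E^{2yL/\pi}\right\}
\frac{1}{\E^{2\pi yn}-1}.
\label{eq:one-density}
\end{equation}

Now let $\lambda\in\Lambda(A)$ and $\ell=\log\lambda$. By~\eqref{eq:mixture},
\[
\left|\log\lambda-h\sum_{k=-N}^{N}f_{\mathrm{DE}}(kh,\lambda)\right|
\le L\int_0^1|1-Q_{\xi\ell}|\D\xi.
\]
For $0\le\xi\le1$, convexity gives
$\theta_{\xi\ell,y}\le\theta_{\xi L,y}\le(1-\xi)\theta_{0,y}+\xi\theta_{L,y}$.
The cosine is decreasing and concave on $[0,\pi/2]$, so
\begin{equation}
\cos\theta_{\xi\ell,y}\ge(1-\xi)\cos\theta_{0,y}+\xi\cos\theta_{L,y}.
\label{eq:concave}
\end{equation}
Insert~\eqref{eq:one-density} and~\eqref{eq:concave} into the integral and
evaluate it by~\eqref{eq:Feynman}. The claim then follows
from~\eqref{eq:scalar}.\qed
\end{proof}

\begin{pfmain}
Take $y=qd$. By~\eqref{eq:L-d}, we have $L\sin y<\pi\cos^2y$. Thus
Theorem~\ref{thm:new} applies, and $0<\tau_{L,y}<T_{L,y}$. The definitions give
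\[
\theta_{0,y}=\frac{\pi}{2}\sin y,\qquad
\theta_{L+2\tau_{L,y},\,y}=a_{L,y},\qquad
\theta_{L+2T_{L,y},\,y}=\frac{\pi}{2}.
\]
Since $\theta_{t,y}$ is strictly increasing in $t\ge0$ when $y>0$, we obtain
$\theta_{L,y}<a_{L,y}<\pi/2$. Therefore
\[
\cos y\cos\theta_{0,y}\cos\theta_{L,y}>\gamma_y>0.
\]
Also, \eqref{eq:L-d} gives $Ld=\pi\cos d\cdot d\cot d\le\pi\cos d$, and hence
$1+\E^{2yL/\pi}\le2\E^{2q\cos d}$. The expression in braces in
Theorem~\ref{thm:new} is thus less than $2/\gamma_{qd}+2\E^{2q\cos d}$.\qed
\end{pfmain}

\begin{remark}
The use of the constant sign of the integrand, and the inequality
$Ld\le\pi\cos d$, come from the proof in~\cite{OS}. The inequality
$\min\{1,R\}\le R^{2y/\pi}$ merges the two cases treated there. We do not
reprove the intermediate estimates~\cite[Lemma~3.2 and Theorem~3.3]{OS}: our
discretization bound has the extra term $1/2$ of Lemma~\ref{lem:strip}. In the
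overall error, the factor of two saved in Lemma~\ref{lem:tail} pays for this
term.
\end{remark}

\subsection{Extension to diagonalizable matrices with positive real eigenvalues}

The similarity argument of~\cite[Section~3.5]{OS} applies unchanged.

\begin{corollary}
\label{cor:diag}
Let $A=VDV^{-1}$, where $D$ is diagonal with positive entries. Put
$L=\max_{\lambda\in\Lambda(A)}|\log\lambda|$, and define $d_*(A)$ and
$\gamma_y$ as in Section~\ref{sec:OS}. Then the bounds of
Theorems~\ref{thm:OS} and~\ref{thm:new} hold for the same $q$, $y$ and $n$,
with the leading factor $\|\log(A)\|_2$ or $L$ replaced by
$\|V\|_2\|V^{-1}\|_2L$.
\end{corollary}

\begin{proof}
The error matrix for $A$ equals $VXV^{-1}$, where $X$ is the error matrix for
$D$. Apply the two theorems to $D$, for which $\|\log(D)\|_2=L$.\qed
\end{proof}

Since $L\le\|\log(A)\|_2$, this contains~\cite[Theorem~3.6]{OS}. If the extreme
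eigenvalues satisfy $\lambda_{\min}\lambda_{\max}=1$, then
$L=\log\sqrt{\lambda_{\max}/\lambda_{\min}}$, which
gives~\cite[Theorems~3.5 and~3.7]{OS}.

\subsection{Proof of Lemma~\ref{lem:strip}}
\label{sec:proof-strip}

We first bound the denominator of $g_t$ from below and then integrate. The
lower bound~\eqref{eq:lower} has the form of~\cite[Lemma~4.10]{Okayama}, with a
sine in place of $\nu_{L,y}$. The ratio $\rho$ and its comparison with
$|\tanh r|$ also occur in Okayama's proof. Here the Cauchy--Schwarz inequality
replaces the case analysis of that proof.

\begin{proof}
Since $g_t(\bar z)=\overline{g_t(z)}$, it suffices to consider $z=x+\I\eta$
with $0\le\eta<y$. Put $s=\sin\eta$ and
$\theta=\theta_{t,\eta}\le\theta_{t,y}<\pi/2$, and write
\[
\frac{\pi\sinh z+t}{2}=r+\I\beta,\qquad
r=\frac{\pi\cos\eta\sinh x+t}{2},\qquad
\beta=\frac{\pi}{2}s\cosh x.
\]
The map $x\mapsto r$ is an increasing bijection of $\mathbb{R}$, so we regard
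$\beta$ and $b=\min\{\beta,\pi/2\}$ as functions of $r$. Both equal $\theta$ at
$r=0$. We have $\mathrm{d}\beta/\mathrm{d}r=\tan\eta\tanh x$, and
$\beta\le\pi/2$ is equivalent to $|\tanh x|\le\cos\eta$. Hence $b$ is Lipschitz
with constant $s$, and $\delta=b-\theta$ satisfies
\[
|\sin\delta|\le s|r|\le s|\sinh r|.
\]

Put $p=\tanh r$ and $\rho=|\cosh(r+\I\beta)|/\cosh r$. Then
\[
\rho^2=\cos^2\beta+p^2\sin^2\beta\ge\cos^2b+p^2\sin^2b\ge p^2,
\]
because the third expression equals $p^2$ when $b\ne\beta$. For $r\ne0$, the
Cauchy--Schwarz inequality gives
\[
\cos\theta=\cos b\cos\delta+(p\sin b)\frac{\sin\delta}{p}
\le\rho\sqrt{\cos^2\delta+\frac{\sin^2\delta}{p^2}}
=\rho\sqrt{1+\frac{\sin^2\delta}{\sinh^2r}}
\le\rho\sqrt{1+s^2}.
\]
For $r=0$, we have $\rho=\cos\theta$. Consequently, for all $r$,
\begin{equation}
\rho\ge\max\{c,|p|\},\qquad c=\frac{\cos\theta}{\sqrt{1+s^2}}\in(0,1].
\label{eq:lower}
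\end{equation}
In particular, $g_t$ has no pole in $\domD_y$. Since $|\cosh z|\le\cosh x$,
\[
|g_t(z)|\le\frac{\pi\cosh x}{4\rho^2\cosh^2r}
=\frac{1}{2\rho^2\cos\eta}\frac{\mathrm{d}p}{\mathrm{d}x}.
\]
The middle expression tends to zero uniformly in $\eta$ as $|x|\to\infty$,
because $\rho\ge\cos\theta_{t,y}/\sqrt2$ and
$2|r|\ge\pi\cos y|\sinh x|-|t|$. Integration gives
\[
\int_{-\infty}^{\infty}|g_t(x+\I\eta)|\D x
\le\frac{1}{\cos\eta}\int_0^1\frac{\D p}{\max\{c,p\}^2}
=\frac{1}{\cos\eta}\left(\frac2c-1\right).
\]

It remains to simplify this bound. Put $Z=1/\cos\theta$. Concavity of the sine
gives $\sin(\pi s/4)\ge s/\sqrt2$, and hence
$\cos\theta\le\cos(\pi s/2)\le1-s^2$. Thus $s^2Z\le Z-1$ and $1/\cos\eta\le Z$.
The first of these inequalities gives
\begin{equation}
\frac2c-1\le(2+s^2)Z-1\le3Z-2=Z^2+(Z-1)(2-Z).
\label{eq:linear}
\end{equation}
The last product is at most $1/4$, and it is positive only if $Z<2$, in which
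case $1/\cos\eta<2$. Therefore
\[
\int_{-\infty}^{\infty}|g_t(x+\I\eta)|\D x
\le\frac{1}{\cos\eta\cos^2\theta_{t,\eta}}+\frac12
\le\frac{1}{\cos y\cos^2\theta_{t,y}}+\frac12.\qquad\square
\]
\end{proof}

\begin{remark}
Applying~\eqref{eq:lower} directly to the two denominators of
$f_{\mathrm{DE}}$ would multiply the first term in Theorem~\ref{thm:new} by
$1+\sin^2y$. Passing to the densities $g_t$ replaces this multiplicative loss
by the additive term $1/2$.
\end{remark}

\section{Concluding remarks}
\label{sec:conclusion}

We have proved the error bound of Okayama and Setogawa for every Hermitian
positive definite matrix, every $q\in(0,1)$ and every positive integer $n$.
The proof consists of the representation~\eqref{eq:mixture}, a tail estimate
and a strip estimate for one density, and the classical bound for the
trapezoidal rule. It treats all eigenvalues and all mesh sizes together.

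Of the quantity $\tau_{L,y}$, only the fact that $0<\tau_{L,y}<T_{L,y}$ was
used, and only in the final comparison. The smaller constant of
Theorem~\ref{thm:new} does not involve $\tau_{L,y}$ at all. It is still
computable from the extreme eigenvalues, so it can be used for the a priori
choice of $n$ in~\cite[Algorithm~3]{OS}. Like the original bound, it does not
account for rounding errors.

\end{document}
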